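# Three criteria suffice for resolvents of mixed vector variational inequalities on separable sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many criteria are needed to reproduce the resolvent of a strong mixed vector variational inequality in a real Hilbert space. The objective is cone-convex with lower semicontinuous scalarizations, and the ordering cone is closed, convex and has nonempty interior. If the constraint set or the value space is separable, we construct three real convex functions which give the same, generally partially defined, resolvent for every parameter. Two functions do not always suffice when the dimension is at least two. In a Hilbert space of uncountable dimension $\kappa$, as many as $\kappa$ functions can be necessary. The underlying result is that, in any real Banach space, every countable intersection of convex subdifferentials is an intersection of three. In separable spaces, the same holds for arbitrary intersections.

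**Keywords** Vector equilibrium problem · Mixed vector variational inequality · Resolvent · Subdifferential · Proximity operator

**Mathematics Subject Classification** 47H05 · 47J20 · 52A41 · 90C29

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$. Let $Y$ be a real Hausdorff topological vector space, $P\neq Y$ be a closed convex cone and $e\in \operatorname{int}P$. Given $F:C\times C\to Y$, $\Phi:C\to Y$ and $\Psi:C\to H$, the Generalized Mixed Vector Equilibrium Problem (GMVEP) asks for a point $x\in C$ with

$$F(x,y)+\Phi(y)-\Phi(x)+e\langle \Psi x,y-x\rangle\in P,\quad \forall y\in C. \tag{1}$$

It contains the scalar equilibrium problem of Blum and Oettli [4]. Shan and Huang [12] introduced (1) and studied it through the resolvent

$$K_r(z)=\Big\{x\in C: F(x,y)+\Phi(y)-\Phi(x)+\frac er\langle y-x,x-z\rangle\in P,\ \ \forall y\in C\Big\}, \tag{2}$$

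where $r>0$ and $z\in H$. Kazmi et al. [8] considered split vector equilibrium problems. Later, Aremu et al. [1] proposed an inertial method for the split form of (1), in which two resolvents of type (2) are evaluated at each iteration.

When $F\equiv0$, problem (1) is the Mixed Vector Variational Inequality (MVVI)

$$\Phi(y)-\Phi(x)+e\langle \Psi x,y-x\rangle\in P,\quad \forall y\in C, \tag{3}$$

and we write $K_r^\Phi$ for its resolvent. A point $x$ solves (3) if and only if $x\in K_r^\Phi(x-r\Psi x)$. Thus $K_r^\Phi$ encodes the solutions of (3) for all mappings $\Psi$ at once.

**Remark 1.1** To obtain a resolvent defined on all of $H$, the following condition is imposed in [1]:

(A7) for all $x\in C$ and $z\in H$, the expression in (2) is properly $P$-quasi-convex in $y$.

For a pointed cone, and under the convexity and continuity assumptions of [1], this condition forces $F(x,y)+\Phi(y)-\Phi(x)$ to lie on the line $\mathbb Re$ (Proposition 3.4). The problem then has only one criterion.

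This leads to the following question. *If (A7) is dropped, how many criteria are needed to reproduce $K_r^\Phi$?* Each criterion places a further restriction on the domain of the resolvent, so one might expect the answer to grow with the dimensions of $H$ and $Y$.

The question concerns intersections of graphs of subdifferentials. Rockafellar [11] identified single subdifferentials with the maximal cyclically monotone operators. Martínez-Legaz and Svaiter [9] proved that, in finite dimensions, the intersections of maximal monotone operators are the monotone operators representable by convex functions. Bueno et al. [5] examined this equivalence in infinite dimensions. These results do not produce subdifferentials, and they do not bound the number of operators. Buliga et al. [6] studied when an intersection of two maximal cyclically monotone graphs is represented by a bipotential. We know of no earlier bound on the number of subdifferentials needed to describe an intersection.

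Motivated by these works, we prove the following results.

1. In any real Banach space, a countable intersection of convex subdifferentials is an intersection of three. In a separable space, countability can be omitted. We also characterize the nonempty sets that arise (Theorem 3.1).
2. The number three is optimal in every Banach space of dimension at least two. In a Hilbert space of uncountable dimension $\kappa$, the optimal number for arbitrary intersections is $\kappa$ (Theorem 3.2).
3. If $\Phi$ is $P$-convex with lower semicontinuous scalarizations, and $C$ or $Y$ is separable, then $K_r^\Phi$ is the resolvent of a problem with values in $\mathbb R^3$ which does not depend on $r$ (Theorem 3.3). This covers compact constraint sets, as used in [1], and all finite-dimensional value spaces.

The three criteria have to be constructed. In general, they cannot be chosen among the scalarizations of $\Phi$ (Example 4.1).

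## 2 Preliminaries

We collect the notation and the auxiliary results used below. For a real Banach space $X$, let $\Gamma_0(X)$ be the set of proper, convex and lower semicontinuous (lsc) functions $X\to(-\infty,+\infty]$. We identify $\partial f$ with its graph in $X\times X^*$ and denote the Fenchel conjugate of $f$ by $f^*$. For a function $u$ on $X^*$, put
$$u_*(x)=\sup_{p\in X^*}\{\langle x,p\rangle-u(p)\},\quad x\in X.$$
All families of functions are assumed to be nonempty.

**Lemma 2.1** [11, 13] *Let $f,g\in\Gamma_0(X)$.*

(i) *We have $f(x)+f^*(p)\ge\langle x,p\rangle$, with equality if and only if $(x,p)\in\partial f$. Equality is also equivalent to $f^*(p)<\infty$ together with $f^*(q)\ge f^*(p)+\langle x,q-p\rangle$ for all $q\in X^*$.*

(ii) *We have $(f^*)_*=f$. If $u$ is proper, convex and weak\* lsc on $X^*$, then $u_*\in\Gamma_0(X)$ and $(u_*)^*=u$.*

(iii) *If $\partial f=\partial g$, then $f$ and $g$ differ by a constant.*

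For $f\in\Gamma_0(H)$ and $r>0$, the proximity operator $\operatorname{prox}_{rf}=(I+r\partial f)^{-1}$ is single-valued and defined on all of $H$ (see [2, 10]).

**Definition 2.2** Let $f_0,f_1\in\Gamma_0(X)$ with $f_0\le f_1$. Their *contact set* is
$$T(f_0,f_1)=\{(x,p): f_1(x)+f_0^*(p)=\langle x,p\rangle\}.$$

Since $f_1^*\le f_0^*$, Lemma 2.1(i) gives

$$T(f_0,f_1)=\{(x,p)\in\partial f_0: f_0(x)=f_1(x)\}=\{(x,p)\in\partial f_1: f_1^*(p)=f_0^*(p)\}. \tag{4}$$

In particular, $T(f_0,f_1)\subset\partial g$ whenever $f_0\le g\le f_1$.

Next, let $B=\{\ell\in Y^*:\ell\ge0\text{ on }P,\ \ell(e)=1\}$. The following facts are standard.

**Lemma 2.3** *The set $B$ is nonempty and pointwise bounded. A vector $v$ belongs to $P$ if and only if $\ell(v)\ge0$ for all $\ell\in B$. If $Y$ is separable, a countable subset of $B$ suffices for this test.*

*Proof* If $v\notin P$, then $v+\varepsilon e\notin P$ for small $\varepsilon>0$. Separating this point from $\operatorname{int}P$ gives $\ell\in B$ with $\ell(v)\le-\varepsilon$. For any $v\in Y$, there is $N>0$ with $Ne\pm v\in P$, so $|\ell(v)|\le N$ on $B$.

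If $Y$ is separable, choose $\{v_n\}$ dense in the open set $Y\setminus P$ and $\ell_n\in B$ with $\ell_n(v_n)<0$. For $v\notin P$, the nonempty open set $(v+\operatorname{int}P)\setminus P$ contains some $v_n$. Hence $\ell_n(v)\le\ell_n(v_n)<0$. □

**Definition 2.4** A mapping $\Phi:C\to Y$ is *admissible* if $\ell\circ\Phi$ is convex and lsc for every $\ell\in B$.

Every continuous $P$-convex mapping is admissible. For admissible $\Phi$, let $\phi_\ell\in\Gamma_0(H)$ be equal to $\ell\circ\Phi$ on $C$ and to $+\infty$ elsewhere. Put $M_\Phi=\bigcap_{\ell\in B}\partial\phi_\ell$. By Lemma 2.3,

$$x\in K_r^\Phi(z)\iff \Big(x,\frac{z-x}{r}\Big)\in M_\Phi\iff x=\operatorname{prox}_{r\phi_\ell}z\ \text{ for all }\ell\in B. \tag{5}$$

**Definition 2.5** The *criteria number* $c(\Phi)$ is the least cardinality of a family $\{g_i\}\subset\Gamma_0(H)$ such that $K_r^\Phi(z)=\bigcap_i\{\operatorname{prox}_{rg_i}z\}$ for all $r>0$ and $z\in H$. By (5), this requirement is equivalent to $M_\Phi=\bigcap_i\partial g_i$.

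Our construction uses two nonlinear means. On $W=\{(s,t)\in\mathbb R^2:0\le s\le t\}$, define

$$\Theta(s,t)=\frac{(t-s)^2}{8}\Big(\frac1{1+t}+\frac1{2+t}\Big),\qquad \Lambda_j(s,t)=s+j\,\Theta(s,t),\quad j=1,2.$$

**Lemma 2.6** *The following statements hold.*

(i) *We have $0\le\Theta(s,t)\le\frac14\min\{t-s,(t-s)^2\}$, and $\Theta(s,t)>0$ if $s<t$. In particular, $s\le\Lambda_1\le\Lambda_2\le t$.*

(ii) *Each $\Lambda_j$ is convex on $W$ and nondecreasing for the componentwise order. Where $s<t$, its two partial derivatives are positive, their sum is less than $1$, and its Hessian is positive definite.*

(iii) *Let $0\le a\le b$ be convex lsc functions on a topological vector space. Define $\Lambda_j(a,b)$ pointwise, with value $+\infty$ where $b=+\infty$. Then $\Lambda_j(a,b)$ is convex and lsc.*

*Proof* Put $\tau_k=(t-s)/(k+t)\in[0,1)$ for $k=1,2$. Then $\Theta=\frac18(t-s)(\tau_1+\tau_2)$, which gives (i). Differentiation gives

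$$\Theta_s=-\frac{\tau_1+\tau_2}{4},\qquad \Theta_t=\frac18\sum_{k=1}^2(2\tau_k-\tau_k^2),\qquad \Theta_s+\Theta_t=-\frac{\tau_1^2+\tau_2^2}{8}.$$

The second derivative of $\Theta$ in the direction $(\dot s,\dot t)$ is

$$\frac14\sum_{k=1}^2\frac{(\dot t-\dot s-\tau_k\dot t)^2}{k+t}.$$

If $s<t$, then $\tau_1\ne\tau_2$, so this sum vanishes only for $\dot s=\dot t=0$. These formulas prove (ii).

By convexity and continuity of the gradient, $\Lambda_j$ is the supremum on $W$ of its tangent planes at points with $s<t$. These planes have the form $\alpha s+\beta t+\gamma$ with $\alpha,\beta>0$. Hence $\Lambda_j(a,b)$ is the supremum of the convex lsc functions $\alpha a+\beta b+\gamma$, also at points where $b=+\infty$. This proves (iii). □

## 3 Main results

If $X\neq\{0\}$, the empty set is the intersection of the subdifferentials of two distinct continuous linear functions. We therefore consider nonempty intersections.

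**Theorem 3.1** *Let $X$ be a real Banach space and $M\subset X\times X^*$ be nonempty. The following statements are equivalent:*

(i) *$M=\bigcap_{k\ge1}\partial\phi_k$ for a sequence $\{\phi_k\}\subset\Gamma_0(X)$;*

(ii) *$M=T(f_0,f_1)$ for some $f_0\le f_1$ in $\Gamma_0(X)$;*

(iii) *$M=\partial g_1\cap\partial g_2\cap\partial g_3$ for some $g_1,g_2,g_3\in\Gamma_0(X)$.*

*If $X$ is separable, they are also equivalent to*

(iv) *$M$ is the intersection of the subdifferentials of some family in $\Gamma_0(X)$.*

*Moreover, suppose that the functions in (i) have the same closed domain $C$ and that $\sup_k|\phi_k(x)|<\infty$ for each $x\in C$. Then $g_1,g_2,g_3$ can be chosen with domain $C$.*

*Proof* Clearly, (iii) implies (i), and (i) implies (iv). Fix $(x_0,p_0)\in M$ and replace each given function $f$ by $f(x_0+\cdot)-f(x_0)-\langle\cdot,p_0\rangle$. This translates $M$ by $-(x_0,p_0)$ and preserves all hypotheses. We may thus assume that $(0,0)\in M$, and that the given functions and their conjugates are nonnegative and vanish at $0$.

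The argument has six steps. Steps 2–5 prove that (ii) implies (iii).

**Step 1** We show that (i) implies (ii). We use the arithmetic and epigraphical averages, which are familiar for finite families (see [3]):

$$f_1=\sum_{k\ge1}2^{-k}\phi_k,\qquad h=\sum_{k\ge1}2^{-k}\phi_k^*,\qquad f_0=h_*.$$

The terms are nonnegative and vanish at $0$. Hence $f_1\in\Gamma_0(X)$, and $h$ is proper, convex and weak\* lsc. By Lemma 2.1, $f_0^*=h$ and

$$f_1(x)+f_0^*(p)-\langle x,p\rangle=\sum_{k\ge1}2^{-k}\big(\phi_k(x)+\phi_k^*(p)-\langle x,p\rangle\big).$$

Every term on the right is nonnegative. Therefore $f_0\le f_1$ and $T(f_0,f_1)=M$.

Under the additional hypothesis of the theorem, $f_1$ is finite on $C$. Also $\phi_k\ge\iota_C$, where $\iota_C$ is the indicator function of $C$. Thus $h\le\iota_C^*$ and $f_0\ge\iota_C$. In that case, every function between $f_0$ and $f_1$ has domain $C$.

**Step 2** Assume (ii). We describe $M$ by two functions on $X^*$ with a common domain. Put $a=f_1^*$, $D=\operatorname{dom}a$ and

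$$h_n(p)=\sup_{\|x\|\le n}\{\langle x,p\rangle-f_0(x)\},\qquad b=\sum_{n\ge1}2^{-n}\max\{a,h_n\}.$$

We have $0\le h_n(p)\le n\|p\|$ and $h_n\uparrow f_0^*$. Hence $b$ is convex and weak\* lsc, and

$$0\le a\le b\le f_0^*,\qquad b\le a+2\|\cdot\|.$$

In particular, $\operatorname{dom}b=D$. For $p\in D$, the equality $a(p)=b(p)$ holds if and only if $h_n(p)\le a(p)$ for all $n$, that is, if and only if $a(p)=f_0^*(p)$. By (4),

$$M=\{(x,p)\in\partial f_1: a(p)=b(p)\}. \tag{6}$$

**Step 3** We define the three functions. For $j=1,2$, put $u_j=\Lambda_j(a,b)$. By Lemma 2.6, these functions are convex and weak\* lsc, have domain $D$, and satisfy $a\le u_1\le u_2\le b$. Set

$$g_1=(u_1)_*,\qquad g_2=(u_2)_*,\qquad g_3=\Lambda_1(g_2,g_1).$$

By Lemmas 2.1 and 2.6, these functions belong to $\Gamma_0(X)$, we have $g_j^*=u_j$ for $j=1,2$, and

$$0\le f_0\le g_2\le g_3\le g_1\le f_1. \tag{7}$$

It follows that $M\subset\partial g_1\cap\partial g_2\cap\partial g_3$. Together with Step 1, (7) also gives the assertion about domains.

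For the reverse inclusion, fix $(x,p)\in\partial g_1\cap\partial g_2$. Then $p\in D$ and, for $j=1,2$,

$$g_j(x)+u_j(p)=\langle x,p\rangle,\qquad u_j(q)\ge u_j(p)+\langle x,q-p\rangle,\quad\forall q\in D. \tag{8}$$

**Step 4** We show that $a(p)=b(p)$ implies $(x,p)\in M$. Let $m=a(p)=b(p)=u_1(p)$. Fix $q\in D$, and put $\nu=\langle x,q-p\rangle$ and $p_\lambda=p+\lambda(q-p)$ for $0<\lambda\le1$. By (8) and convexity,

$$u_1(p_\lambda)\ge m+\lambda\nu,\qquad b(p_\lambda)\le m+\lambda(b(q)-m).$$

Lemma 2.6(i) now gives

$$0\le\tfrac34\big(b(p_\lambda)-a(p_\lambda)\big)\le b(p_\lambda)-u_1(p_\lambda)\le\lambda\big(b(q)-m-\nu\big).$$

The number $b(q)$ is finite by Step 2. Hence $\Theta(a(p_\lambda),b(p_\lambda))=O(\lambda^2)$, and

$$m+\lambda(a(q)-m)\ge a(p_\lambda)=u_1(p_\lambda)-\Theta(a(p_\lambda),b(p_\lambda))\ge m+\lambda\nu-O(\lambda^2).$$

Subtracting $m$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain $a(q)\ge a(p)+\langle x,q-p\rangle$. Thus $(x,p)\in\partial f_1$ by Lemma 2.1(i), and $(x,p)\in M$ by (6).

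**Step 5** We show that $a(p)<b(p)$ implies $(x,p)\notin\partial g_3$. Write $w(q)=(a(q),b(q))$ for $q\in D$, and put $w_0=w(p)$. By (7) and (8),

$$g_1(x)-g_2(x)=\Theta(w_0)>0,\qquad \langle x,p\rangle\ge g_1(x)>0. \tag{9}$$

We first prove that there is $L>0$ such that, for all small $\varepsilon>0$,

$$g_j((1+\varepsilon)x)\le g_j(x)+\varepsilon\langle x,p\rangle+L\varepsilon^2,\quad j=1,2. \tag{10}$$

Fix $j$ and put $v=\nabla\Lambda_j(w_0)$. Let $q\in D$ and $p_\lambda=p+\lambda(q-p)$. From (8), the convexity of $a$ and $b$, and the monotonicity of $\Lambda_j$, we get

$$\lambda\langle x,q-p\rangle\le u_j(p_\lambda)-u_j(p)\le\Lambda_j\big(w_0+\lambda(w(q)-w_0)\big)-\Lambda_j(w_0).$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$ yields

$$\langle x,q-p\rangle\le v\cdot(w(q)-w_0),\quad\forall q\in D. \tag{11}$$

Let $R(w)=\Lambda_j(w)-\Lambda_j(w_0)-v\cdot(w-w_0)$. By (8) and (11),

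$$\begin{aligned}g_j((1+\varepsilon)x)&=\sup_{q\in D}\{(1+\varepsilon)\langle x,q\rangle-\Lambda_j(w(q))\}\\&\le g_j(x)+\varepsilon\langle x,p\rangle+\sup_{w\in W}\{\varepsilon\, v\cdot(w-w_0)-R(w)\}.\end{aligned} \tag{12}$$

The Hessian of $\Lambda_j$ is positive definite at $w_0$. So there are $\mu,\rho>0$ such that $R(w)\ge\mu|w-w_0|^2$ for all $w\in W$ with $|w-w_0|\le\rho$. By convexity, $R(w)\ge\mu\rho|w-w_0|$ for the remaining $w\in W$. If $\varepsilon|v|\le\mu\rho$, the last supremum in (12) is therefore at most $\varepsilon^2|v|^2/(4\mu)$. This proves (10).

Now let $\sigma$ be the sum of the partial derivatives of $\Lambda_1$ at $(g_2(x),g_1(x))$. By (9) and Lemma 2.6(ii), $\sigma<1$. Put $\eta=\varepsilon\langle x,p\rangle+L\varepsilon^2$. Then (10) gives

$$g_3((1+\varepsilon)x)\le\Lambda_1\big(g_2(x)+\eta,\,g_1(x)+\eta\big)=g_3(x)+\sigma\varepsilon\langle x,p\rangle+O(\varepsilon^2).$$

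Since $\langle x,p\rangle>0$, the right side is less than $g_3(x)+\langle\varepsilon x,p\rangle$ for small $\varepsilon>0$. Thus $(x,p)\notin\partial g_3$. Steps 3–5 establish (iii).

**Step 6** We show that (iv) implies (i) when $X$ is separable. Give $Z_n=X\times\{p:\|p\|\le n\}$ the product of the norm and weak\* topologies. This space is second countable, and the duality pairing is continuous on it. By Lemma 2.1(i), each subdifferential meets $Z_n$ in a closed set. Hence countably many members of the family have the same intersection in $Z_n$ as the whole family. The union of these subfamilies over $n$ gives (i). □

The next theorem shows that neither the number three nor the separability assumption can be improved in general.

**Theorem 3.2**

(a) *On every real Banach space $X$ with $\dim X\ge2$, there are three convex $C^1$ functions whose subdifferentials intersect in a set which is not of the form $\partial g_1\cap\partial g_2$ with $g_1,g_2\in\Gamma_0(X)$.*

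(b) *Let $H$ have uncountable Hilbert dimension $\kappa$. Every intersection of subdifferentials of functions in $\Gamma_0(H)$ is an intersection of at most $\kappa$ of them. There is a family of $1$-Lipschitz convex functions on $H$ for which this intersection is not an intersection of fewer than $\kappa$ subdifferentials of functions in $\Gamma_0(H)$.*

*Proof* (a) For $\xi\in\mathbb R^2$, put $\beta(\xi)=(\max\{0,1-|\xi|^2\})^2$ and

$$\psi_1(\xi)=6|\xi|^2,\qquad\psi_2(\xi)=6|\xi|^2+\beta(\xi),\qquad\psi_3(\xi)=6|\xi|^2+\xi_1\beta(\xi). \tag{13}$$

These functions are $C^1$. In the open unit disc, $|\nabla\beta|\le2$ and $\|\nabla^2\beta\|\le8$, so $\|\nabla^2(\xi_1\beta)\|\le12$. Hence each $\psi_k$ is convex. The three gradients agree exactly where $\nabla\beta=0$ and $\beta=0$, that is, where $|\xi|\ge1$.

Let $\pi:X\to\mathbb R^2$ be a continuous linear surjection. Then

$$M:=\bigcap_{k=1}^3\partial(\psi_k\circ\pi)=\{(x,12\pi^*\pi x):|\pi x|\ge1\}.$$

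Let $g\in\Gamma_0(X)$ satisfy $M\subset\partial g$. It is finite where $|\pi x|\ge1$, and hence everywhere by convexity. Fix $x_0$ with $|\pi x_0|\ge1$. The subgradient inequalities show that $g$ is constant on $x_0+\ker\pi$. For $x\in X$ and $y\in\ker\pi$,

$$g(x+y)\le\tfrac12g(x_0+2y)+\tfrac12g(2x-x_0)=\tfrac12g(x_0)+\tfrac12g(2x-x_0).$$

A convex function bounded above on a linear space is constant. Thus $g=\tilde g\circ\pi$, where $\tilde g$ is a finite, hence continuous, convex function on $\mathbb R^2$. For unit vectors $\xi$ and $\xi'$,

$$\tilde g(\xi')-\tilde g(\xi)\ge12\,\xi\cdot(\xi'-\xi)=-6|\xi'-\xi|^2.$$

By symmetry, $|\tilde g(\xi')-\tilde g(\xi)|\le6|\xi'-\xi|^2$. Therefore $\tilde g$ is constant on the unit circle.

Suppose now that $M\subset\partial g_1\cap\partial g_2$. The continuous function $\tilde g_1-\tilde g_2$ is constant on the unit circle, so it has a local extremum at some $\bar\xi$ with $|\bar\xi|<1$. After interchanging the indices if necessary, this is a local minimum. By convexity, $\emptyset\ne\partial\tilde g_2(\bar\xi)\subset\partial\tilde g_1(\bar\xi)$. Hence $g_1$ and $g_2$ have a common subgradient at every $x$ with $\pi x=\bar\xi$, and $\partial g_1\cap\partial g_2\ne M$.

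(b) Subdifferentials are closed in $H\times H$, and this space has a base of cardinality $\kappa$. This gives the upper bound.

For the lower bound, we use the fact that an uncountable well-ordered set has no strictly increasing real function. This is a classical obstruction in utility theory (compare [7]). Let $\{d_\alpha\}_{\alpha<\kappa}$ be an orthonormal basis indexed by ordinals. For $\gamma<\kappa$, let $\chi_\gamma(\alpha)$ be $1$ if $\alpha>\gamma$ and $0$ otherwise. Define

$$\phi_\gamma(x)=\sup_{\alpha<\kappa}\{\langle x,d_\alpha\rangle+\chi_\gamma(\alpha)\},\qquad M=\bigcap_{\gamma<\kappa}\partial\phi_\gamma. \tag{14}$$

Each $\phi_\gamma$ is convex and $1$-Lipschitz. At $x=d_\alpha$, the supremum is attained at the index $\alpha$. At $x=d_\alpha+d_\delta$ with $\alpha<\delta$, it is attained at the index $\delta$. Hence

$$(d_\alpha,d_\alpha)\in M,\qquad(d_\alpha+d_\delta,d_\delta)\in M,\qquad\alpha<\delta<\kappa.$$

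Suppose that $M=\bigcap_{i\in I}\partial g_i$ with $|I|<\kappa$. The numbers $t_i(\alpha)=-g_i^*(d_\alpha)$ are finite, and Lemma 2.1(i) gives

$$1+t_i(\alpha)\le g_i(d_\alpha+d_\delta)=1+t_i(\delta),\qquad\alpha<\delta. \tag{15}$$

Thus $t_i$ is nondecreasing, and the open intervals $(t_i(\alpha),t_i(\alpha+1))$ are pairwise disjoint. For each $i$, only countably many of them are nonempty. Since $|I|\cdot\aleph_0<\kappa$, there is $\alpha$ such that $t_i(\alpha)=t_i(\alpha+1)$ for all $i\in I$.

Put $y=d_\alpha+d_{\alpha+1}$. Equality holds in (15) for $\delta=\alpha+1$, so $(y,d_\alpha)\in\partial g_i$ for every $i$. Consequently, $(y,d_\alpha)\in M\subset\partial\phi_\alpha$. This gives

$$1=\phi_\alpha(d_\alpha)\ge\phi_\alpha(y)+\langle d_\alpha-y,d_\alpha\rangle=2,$$

a contradiction. □

We can now answer the question of Section 1. The space $\mathbb R^3$ is ordered by $\mathbb R^3_+$, with $e=(1,1,1)$.

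**Theorem 3.3** *Let $C$, $H$, $Y$, $P$ and $e$ be as in Section 1, and let $\Phi:C\to Y$ be admissible.*

(a) *If $C$ or $Y$ is separable, there is an admissible mapping $G:C\to\mathbb R^3$ such that*
$$K_r^G(z)=K_r^\Phi(z),\quad\forall r>0,\ \forall z\in H.$$

(b) *In general, either $c(\Phi)\le3$ or $\aleph_0<c(\Phi)\le\dim H$.*

(c) *For fixed $H$, the largest value of $c(\Phi)$ over all such data is $3$ if $2\le\dim H\le\aleph_0$, and is $\dim H$ if $H$ is nonseparable.*

*Proof* (a) By (5), we need three functions in $\Gamma_0(H)$ with domain $C$ whose subdifferentials intersect in $M_\Phi$.

Assume first that $M_\Phi\ne\emptyset$. We claim that countably many of the sets $\partial\phi_\ell$ have intersection $M_\Phi$. If $Y$ is separable, this follows from Lemma 2.3. If $C$ is separable, let $H_0$ be its closed linear span. Whether $p\in\partial\phi_\ell(x)$ depends only on the projection of $p$ onto $H_0$, so the claim follows from the second countability of $C\times H_0$. The functions $\phi_\ell$ are pointwise bounded on $C$ by Lemma 2.3. Theorem 3.1 now gives the required functions.

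Assume next that $M_\Phi=\emptyset$. Then $C$ is not a singleton. If $C$ is affine, take $g_1=0$ and $g_2=g_3$ equal to a continuous linear function which is nonconstant on $C$.

Otherwise, there are $y_0,y_1\in C$ such that $y_1+\varepsilon(y_1-y_0)\notin C$ for all $\varepsilon>0$. Let $\gamma_i(x)$ be the Minkowski gauge of $C-y_i$ evaluated at $x-y_i$. On $C$, define the real convex lsc functions

$$g_1=-\sqrt{1-\gamma_1},\qquad g_2=g_1+\|\cdot-y_1\|^2,\qquad g_3=-\sqrt{1-\gamma_0}.$$

They have no common subgradient at any $x\in C$, as the following three cases show.

- If $\gamma_1(x)=1$, then $g_1$ has infinite slope at $x$ along $[y_1,x]$, so $\partial g_1(x)=\emptyset$.
- If $\gamma_1(x)<1$ and $x\ne y_1$, then $g_1$ and $g_2$ have different two-sided derivatives at $x$ along the line through $y_1$ and $x$.
- If $x=y_1$, then $\gamma_0(x)=1$, so $\partial g_3(x)=\emptyset$.

(b) If $c(\Phi)\le\aleph_0$, then $c(\Phi)\le3$ by Theorem 3.1 and the observation preceding it. Otherwise, $H$ is nonseparable by (a), and Theorem 3.2(b) applies.

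(c) The upper bounds follow from (a) and (b). They are attained with $C=H$. For the first, take $\Phi=(\psi_1,\psi_2,\psi_3)\circ\pi$ as in Theorem 3.2(a). For the second, take $Y=\ell_\infty(\kappa)$ with its positive cone, $e\equiv1$, and $\Phi=(\phi_\gamma)_{\gamma<\kappa}$ from (14). This mapping is $1$-Lipschitz and $P$-convex, hence admissible. □

We next identify the problems covered by (A7). Recall that $h:C\to Y$ is *properly $P$-quasi-convex* if, for all $y_1,y_2\in C$ and $y\in[y_1,y_2]$, at least one of $h(y_1)-h(y)$ and $h(y_2)-h(y)$ belongs to $P$.

**Proposition 3.4** *Assume that $P\cap(-P)=\{0\}$ and fix $r>0$. Let $\Phi$ and all the mappings $F(x,\cdot)$ be admissible, with $F(x,x)=0$. Then (A7) holds if and only if*

$$F(x,y)+\Phi(y)-\Phi(x)\in\mathbb Re,\quad\forall x,y\in C. \tag{16}$$

*If $F\equiv0$, then (16) is also equivalent to $c(\Phi)=1$, and to $K_r^\Phi(z)\ne\emptyset$ for all $z\in H$.*

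*Proof* Since $P$ is pointed, Lemma 2.3 shows that $v\in\mathbb Re$ if and only if $\ell(v)$ is independent of $\ell\in B$. Under (16), the expression in (2) is $e$ times a real convex function of $y$, so (A7) holds.

Conversely, assume (A7) and fix $x\ne y$ in $C$. For $t\in[0,1]$, put $y_t=x+t(y-x)$ and $h(t)=F(x,y_t)+\Phi(y_t)-\Phi(x)$. By varying $z$, we see that $t\mapsto h(t)-ste$ is properly $P$-quasi-convex for every $s\in\mathbb R$. Thus, for $0\le t_1<t<t_2\le1$ and every $s$,

$$se-\frac{h(t)-h(t_1)}{t-t_1}\in P\quad\text{or}\quad\frac{h(t_2)-h(t)}{t_2-t}-se\in P.$$

It follows that, for all $\ell,k\in B$,

$$\frac{\ell(h(t))-\ell(h(t_1))}{t-t_1}\le\frac{k(h(t_2))-k(h(t))}{t_2-t}.$$

Indeed, otherwise a number $s$ strictly between the two quotients would violate both alternatives. Letting $t_1,t_2\to t$ and interchanging $\ell$ and $k$, we find that $\ell\circ h$ and $k\circ h$ have the same derivative almost everywhere. They are finite, convex and lsc on $[0,1]$, hence absolutely continuous, and they vanish at $0$. Therefore $\ell(h(1))=k(h(1))$, which proves (16).

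Now let $F\equiv0$. Condition (16) says that the functions $\phi_\ell$ differ by constants. This implies $c(\Phi)=1$, which in turn implies that $K_r^\Phi$ is everywhere nonempty. If $K_r^\Phi$ is everywhere nonempty, then all the operators $\operatorname{prox}_{r\phi_\ell}$ coincide by (5). So do the subdifferentials $\partial\phi_\ell$, and Lemma 2.1(iii) gives (16). □

For the split problem of [1] with $F_1\equiv0$ and $F_2\equiv0$, we obtain the following consequence.

**Corollary 3.5** *Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed, convex and separable subsets of real Hilbert spaces. Let $\Phi_1$ and $\Phi_2$ be admissible mappings on $C$ and $Q$, with values in ordered spaces as in Section 1. Denote the solution set of (3) by $S(\Phi,\Psi)$. Then there are admissible mappings $G_1:C\to\mathbb R^3$ and $G_2:Q\to\mathbb R^3$ such that*

$$\{x\in S(\Phi_1,\Psi_1):Ax\in S(\Phi_2,\Psi_2)\}=\{x\in S(G_1,\Psi_1):Ax\in S(G_2,\Psi_2)\}$$

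*for all $\Psi_1:C\to H_1$, all $\Psi_2:Q\to H_2$ and all bounded linear operators $A:H_1\to H_2$.*

*Proof* Apply Theorem 3.3(a) to $\Phi_1$ and $\Phi_2$, and recall that $x\in S(\Phi,\Psi)$ if and only if $x\in K_1^\Phi(x-\Psi x)$. □

**Remark 3.6**

(i) If $\dim Y\le2$, then $B$ is a point or a compact segment, and its endpoints give $c(\Phi)\le2$. Hence no choice of cone in $\mathbb R^2$ can replace $\mathbb R^3_+$ in Theorem 3.3(a).

(ii) The components of $G$ are lsc on $C$ and continuous on its interior. We do not claim continuity at boundary points.

## 4 Numerical examples

We illustrate Theorem 3.3 with two problems whose resolvents can be computed in closed form. In both, $H=C=\mathbb R^2$.

**Example 4.1** Let $Y$ be the space of continuous functions on the unit circle, with its positive cone and $e\equiv1$. Then $B$ consists of the Borel probability measures on the circle. For $|\omega|=1$, define

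$$\Phi(x)(\omega)=\max\{x\cdot p:\ |p|\le2,\ p\cdot\omega\le1\}.$$

Each coordinate of $\Phi$ is a support function. If $x\ne0$, the coordinates $\omega=x/|x|$ and $\omega=-x/|x|$ take the different values $|x|$ and $2|x|$, so they have no common subgradient at $x$. At $x=0$, the common subgradients form the closed unit disc. Therefore

$$K_r^\Phi(z)=\begin{cases}\{0\},&|z|\le r,\\ \emptyset,&|z|>r.\end{cases}$$

The pair $(|x|,2|x|)$ has the same resolvent, so $c(\Phi)=2$.

However, no finite set of scalarizations $\ell_1,\dots,\ell_N\in B$ gives this resolvent. To see this, choose a unit vector $p$ such that no $\ell_i$ is the point mass at $p$. For unit vectors $x$, we have $\Phi(x)(\omega)\ge1$, with equality only if $\omega=x$. Hence $\phi_{\ell_i}(x)>x\cdot p$ for all unit vectors $x$ and all $i$. By compactness, $(1+\varepsilon)p\in\bigcap_i\partial\phi_{\ell_i}(0)$ for small $\varepsilon>0$, although $(0,(1+\varepsilon)p)\notin M_\Phi$.

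**Example 4.2** Let $\Phi=(\psi_1,\psi_2,\psi_3)$ be given by (13), and take $r=1/12$. Then

$$K_r^\Phi(z)=\begin{cases}\{z/2\},&|z|\ge2,\\ \emptyset,&|z|<2.\end{cases}$$

At $z=(3,4)$, all three proximity operators return $(1.5,2)$. At $z=(0,0)$, the first two return $(0,0)$, but the third does not, because $\nabla\psi_3(0)=(1,0)$.

The proof of Theorem 3.2(a) shows that no other pair of criteria avoids such an extra point. Any two proximity operators which equal $z/2$ for $|z|\ge2$ also agree at some point with $|z|<2$. Thus $c(\Phi)=3$.
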